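\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,a4wide,enumerate}

\newcommand{\opt}{\mathit{opt}}
\newcommand{\Step}{\mathit{step}}
\newcommand{\Walk}{\mathit{walk}}
\newcommand{\bigo}{\mathcal{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof~}}{\null\hfill $\Box$\par\medskip}

\begin{document}

\title{Complexity of the Stack-Up Problem Beyond FIFO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A palletizer takes labeled bins from $k$ conveyors and stacks them onto
pallets, of which at most $p$ may be open at a time. If only the first bin of
each conveyor can be taken, this is the FIFO stack-up problem. Gurski,
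Rethmann, and Wanke showed that it is solvable in polynomial time for every
fixed number $p$ of stack-up places. We ask what remains of this result if any
of the first $s$ bins of a conveyor can be taken.

For all fixed $s\ge 2$ and $p\ge 2$, with $k$ part of the input, the problem is
NP-complete, and no constant number of additional places removes the hardness.
Let $p'\ge p$ be fixed and $d=\lfloor (p'-1)/(p-1)\rfloor$. It is NP-hard to
distinguish instances with $n$ bins for which $p$ places suffice from those
that need more than $p'$. Under the Exponential Time Hypothesis (ETH) this
cannot be done in time $2^{o(n^{1/d})}$. The exponent $1/d$ is optimal, since
we give an algorithm with running time $2^{\bigo(n^{1/d}\log n)}$. In
polynomial time, an instance for which the fixed number $p$ suffices can be
processed with at most $(p-1)\log_2 n+1$ places, and under ETH $o(\log n)$
places cannot be guaranteed.

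\bigskip
\noindent
{\bf Keywords:} computational complexity; stack-up systems; directed pathwidth;
hardness of approximation; Exponential Time Hypothesis
\end{abstract}

\section{Introduction}

We consider the control of {\em stack-up systems}, which collect the bins of
each customer order on a pallet. The bins arrive on conveyors and are moved by
robotic arms. A pallet occupies one of $p$ {\em stack-up places} from the
moment it receives its first bin until it receives its last one. The task is
to take the bins in an order for which these places suffice.

Two architectures are described by Gurski, Rethmann, and Wanke \cite{GRW16}.
A {\em single-line} system has one conveyor, and the arms can take any of its
first $s$ bins. A {\em FIFO} system has $k$ conveyors, and the arms can take
only the first bin of each. In this paper we study their common
generalization, in which the first $s$ bins of each of $k$ conveyors are
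accessible.

Both special cases are NP-complete, and both become easy when the number of
stack-up places is fixed. For single-line systems this was shown by Rethmann
and Wanke \cite{RW97}. For FIFO systems it is shown in \cite{GRW16} that the
optimal number of places exceeds the directed pathwidth of an associated
digraph by exactly one. Tamaki's algorithm \cite{Tam11} then solves the problem
in polynomial time for fixed $p$. If $p$ is not fixed, the algorithm of
Kintali, Kothari, and Kumar \cite{KKK15} approximates the optimum within a
factor $\bigo(\log^{3/2}n)$, where $n$ is the number of bins. Further
algorithms and hardness results for the FIFO case are given in
\cite{GRW15,GRR18}. We know of no earlier result on the number of places when
there are several conveyors and $s\ge2$.

\medskip
One might expect that a fixed number of places also makes the common
generalization easy, at least if $s$ is fixed as well. We show that this fails
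already for $s=p=2$. Thus, unless P${}={}$NP, the polynomial-time result of
\cite{GRW16} cannot be extended by even one bin per conveyor. Our lower bounds
all concern $s\ge2$ and an unbounded number of conveyors.

We also determine how much additional places help. Suppose that $s\ge2$ is
fixed and that an instance can be processed with two places. For every fixed
$d\ge1$, a processing with $d+1$ places can be found in time
$2^{\bigo(n^{1/d}\log n)}$, and under the Exponential Time Hypothesis (ETH) it
cannot be found in time $2^{o(n^{1/d})}$. So a third place lowers the exponent
from about $n$ to about $\sqrt n$, a fourth lowers it to about $\sqrt[3]{n}$,
and so on. For any fixed $p\ge2$ the exponent drops in the same way each time
$p-1$ places are added, and up to the logarithmic factor it does not change in
between. Under ETH, the number of places that can be guaranteed in polynomial
time is $\Theta(\log n)$. Trade-offs between running time and approximation
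ratio have been studied for other problems, see e.g.~\cite{BLP18}. Here we
obtain the exact power of $n$ for every pair of constants $p'\ge p\ge2$, and
the reduction does not need the PCP theorem.

In Section \ref{sec-orders} we express the problem by orders of the pallets,
extending the directed vertex separation number \cite{YC08}. In Section
\ref{sec-hard} we prove the lower bounds (Theorems \ref{th-const} and
\ref{th-log}). Encoding a formula by the choices along a path is a standard
pattern, see e.g.~\cite{GMO76}. The gap comes from nesting this pattern, and
the logarithmic bound comes from letting the inner copies reuse choices made in
the outer ones. We also show that no polylogarithmic approximation is possible
for $s\ge2$ and unbounded $p$, unless P${}={}$NP. In Section \ref{sec-alg} we
give the algorithms that match the bounds for fixed $p$ (Theorems
\ref{th-subexp} and \ref{th-poly}). The first uses a recursion over
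intermediate states in the manner of Savitch \cite{Sav70}. The second uses the
halving argument by which pathwidth is bounded in terms of treewidth
\cite{BGHK95}.

\section{Preliminaries}

Our notation follows \cite{GRW16}. Let $Q=(q_1,\ldots,q_k)$ be a list of
sequences of pairwise distinct {\em bins}. Every bin is destined for one {\em
pallet}, and we write a sequence as the list $[t_1,\ldots,t_r]$ of the pallets
of its bins. The set of all pallets is $V$, their number is $m$, and the number
of bins is $n$. As in \cite{GRW16}, every pallet has at least two bins, so
$m\le n/2$. Logarithms are binary.

Let $s$ be a positive integer. An {\em $s$-processing} of $Q$ removes all bins
one at a time, where each removed bin is among the first $s$ remaining bins of
its sequence. A pallet is {\em open} if some but not all of its bins have been
removed. The processing {\em uses at most $p$ places} if there are never more
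than $p$ open pallets. The least $p$ for which such an $s$-processing exists is
denoted by $\opt_s(Q)$.

\subsection*{The Multi-Line Stack-up Problem}

\begin{description}
\item[Name] {\sc Multi-line stack-up}
\item[Instance] A list $Q$ of sequences of labeled bins, and positive integers
$s$ and $p$.
\item[Question] Is $\opt_s(Q)\le p$?
\end{description}

The case $s=1$ is the FIFO stack-up problem, and the case $k=1$ is the
single-line problem.

\begin{example}\label{ex1}
Let $Q=([a,b,c],[c,b,a])$. For $s=1$ no pallet can be completed before all
three are open, so $\opt_1(Q)=3$. For $s=2$ we can remove both bins for $b$,
then both bins for $a$, and then both bins for $c$. Thus $\opt_2(Q)=1$.
\end{example}

ETH \cite{IP01} states that there is a $\delta>0$ such that satisfiability of
3-CNF formulas with $\nu$ variables cannot be decided in time
$\bigo(2^{\delta\nu})$. By the sparsification lemma \cite{IPZ01}, ETH implies
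that there is no algorithm with running time $2^{o(\nu+\mu)}$ either, where
$\mu$ is the number of clauses.

\section{Pallet Orders}\label{sec-orders}

Next we replace processings by orders of the pallets. Then we show which
conditions on these orders can be enforced if $s\ge2$.

\subsection{Pending pallets}

Fix $Q$ and $s$, and let $S\subseteq V$. A bin is {\em $S$-accessible} if fewer
than $s$ of the bins on its left in its original sequence are destined for
pallets outside $S$. A pallet $t\in S$ is {\em pending in $S$} if one of its
bins is not $S$-accessible. The set of these pallets is denoted by
$\partial S$. Clearly $\partial\emptyset=\partial V=\emptyset$. A bin stays
accessible when $S$ grows, so
\begin{equation}\label{eq-mono}
S\subseteq T\quad\text{implies}\quad \partial T\cap S\subseteq\partial S.
\end{equation}
Applying this to $S\subseteq S\cup T$ and to $T\subseteq S\cup T$ gives
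\begin{equation}\label{eq-union}
\partial(S\cup T)\subseteq\partial S\cup\partial T
\qquad\text{for all }S,T\subseteq V.
\end{equation}

For an order $(t_1,\ldots,t_m)$ of $V$ let $S_i=\{t_1,\ldots,t_i\}$. The {\em
width} of the order is $\max_{0\le i\le m}|\partial S_i|$.

\begin{lemma}\label{le-order}
The minimum width of an order of $V$ is $\opt_s(Q)-1$. An order of width $w$
can be turned in polynomial time into an $s$-processing with at most $w+1$
places.
\end{lemma}

\begin{proof}
Given an $s$-processing with at most $p$ places, order the pallets by the time
at which they are opened. Before $t_{i+1}$ is opened, no bin for a pallet
outside $S_i$ has been removed. Hence all bins removed so far are
$S_i$-accessible, and all pallets of $\partial S_i$ are still open. One step
later $t_{i+1}$ is open as well. Thus $|\partial S_i|\le p-1$.

Conversely, take an order of width $w$. In phase $i=1,\ldots,m$ we remove all
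remaining $S_i$-accessible bins for pallets of $S_i$, in each sequence from
left to right. Every bin on the left of an $S_i$-accessible bin is
$S_i$-accessible. So when a bin is removed, only bins for pallets outside $S_i$
remain on its left, and there are fewer than $s$ of them. After phase $i$ all
pallets of $S_i\setminus\partial S_i$ are complete. Hence during phase $i+1$
only pallets of $\partial S_i\cup\{t_{i+1}\}$ can be open.
\end{proof}

For $s=1$, the set $\partial S$ consists of the vertices of $S$ that have a
predecessor outside $S$ in the sequence graph of \cite{GRW16}. The function
$|\partial S|$ is then submodular, which is the basis of Tamaki's algorithm.
For $s=2$ this fails. In Example \ref{ex1} we have
$\partial\{a,b\}=\partial\{a,c\}=\emptyset$, but $\partial\{a\}=\{a\}$.

\subsection{Rule systems}

A {\em rule} for a pallet $t$ is an expression $t\Rightarrow a\vee b$ with
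pallets $a$ and $b$. If $a=b$ we write $t\Rightarrow a$. A set $S$ {\em meets}
the rule if $a\in S$ or $b\in S$.

Let $s\ge2$, and let $R$ be a set of rules on $V$. The list $Q_R$ has the
sequence
\[
[\,\underbrace{a,\ldots,a}_{s-1},\,b,\,t\,]
\]
for every rule $t\Rightarrow a\vee b$ of $R$. To ensure two bins per pallet, it
also has the sequence for the rule $t\Rightarrow t$ for every $t\in V$. The
first $s$ bins of such a sequence are always $S$-accessible. The last one is
$S$-accessible if and only if $S$ meets the rule. This gives the following
proposition.

\begin{proposition}\label{pr-rules}
For the list $Q_R$, a pallet $t\in S$ is pending in $S$ if and only if $S$
fails to meet some rule of $R$ for $t$. Every sequence of $Q_R$ has $s+1$ bins.
\end{proposition}

For non-empty sets $A,B\subseteq V$, a set $S$ meets all rules
$t\Rightarrow a\vee b$ with $a\in A$ and $b\in B$ if and only if $A\subseteq S$
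or $B\subseteq S$. We denote this collection of rules by
$t\Rightarrow A\vee B$. Likewise, $t\Rightarrow A$ denotes the rules
$t\Rightarrow a$ with $a\in A$.

\section{Hardness Results}\label{sec-hard}

Let $s\ge2$, $w\ge1$, and $d\ge1$ be integers, and put
\[
K=(d+1)\,w .
\]
Let $\varphi$ be a formula with variables $x_1,\ldots,x_\nu$ and $\mu\ge1$
clauses, each consisting of three not necessarily distinct literals. We
construct a list $Q_\varphi$ whose minimum width is at most $w$ if $\varphi$ is
satisfiable, and at least $K$ otherwise.

The idea is as follows. A group of $w$ pending pallets moves along a path in a
digraph. The path chooses one of two branches for each variable and then
passes a test for each clause. If $\varphi$ is unsatisfiable, the group has to
wait while the second branch of some variable is traversed. Each branch is
again a digraph of this kind, so the waiting groups accumulate.

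\subsection{The construction}

A {\em network} is an acyclic digraph built from single vertices by the
following two operations on disjoint networks $X$ and $Y$. Every network has
one source and one sink.
\begin{itemize}
\item $X\cdot Y$ is obtained by adding an arc from the sink of $X$ to the
source of $Y$.
\item $X\parallel Y$ is obtained by adding a new source with arcs to both
sources, and a new sink with arcs from both sinks.
\end{itemize}
All in-degrees and out-degrees are at most two, and every vertex lies on a path
from the source to the sink. A network that is used as an operand can be
entered only at its source and left only at its sink.

For the $r$-th clause let $C_r=(y_1\parallel y_2)\parallel y_3$. Here
$y_1,y_2,y_3$ are single vertices, called {\em test vertices}, which are
labeled with the three literals of the clause. For $1\le i\le\nu$ let $D(0,i)$
be a path on three vertices. For $j\ge1$ let
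\[
D(j,i)=B_i\cdot B_{i+1}\cdots B_\nu\cdot C_1\cdots C_\mu\cdot z,
\qquad\text{where}\quad B_h=D(j-1,h)\parallel D(j-1,h).
\]
Here $z$ is a single vertex, and every occurrence of a network is a new copy.
We use the network $D=D(d,1)$.

Each copy $X$ of some $D(j,i)$ that arises in this recursion is a {\em track}
of {\em level} $j$ and {\em index} $i$. If $j\ge1$, the two tracks in its part
$B_h$ are the {\em children} of $X$ for the literals $x_h$ and $\neg x_h$. For
a track $X$ of level at least one and index $i$, and a literal $\lambda$ of the
variable $x_h$, we define
\[
X[\lambda]=\begin{cases}
\text{the child of $X$ for $\lambda$} & \text{if } h\ge i,\\
X'[\lambda], \text{ where $X'$ is the parent of $X$} & \text{if } h<i.
\end{cases}
\]
This is well defined because $D$ has index one. Every test vertex lies in one
of the parts $C_1,\ldots,C_\mu$ of exactly one track $X$. If its label is
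$\lambda$, its {\em key} is the sink of $X[\lambda]$.

\begin{example}
For $\nu=d=2$ we have
\[
D=\bigl(D(1,1)\parallel D(1,1)\bigr)\cdot\bigl(D(1,2)\parallel D(1,2)\bigr)
\cdot C_1\cdots C_\mu\cdot z .
\]
A copy of $D(1,1)$ has children for both variables. A copy of $D(1,2)$ has
children only for $x_2$ and $\neg x_2$. The keys of its test vertices with
labels $x_1$ and $\neg x_1$ are the sinks of the two copies of $D(1,1)$.
\end{example}

Every vertex $v$ of $D$ gets a {\em block} $V_v=\{(v,1),\ldots,(v,K)\}$ of $K$
pallets. The pallet $t=(v,\alpha)$ has the following rules. If $v$ has only one
predecessor or successor, we take $u=u'$.
\begin{description}
\item[(r-1)] If $v$ has predecessors $u,u'$, then
$t\Rightarrow V_u\vee V_{u'}$.
\item[(r-2)] If $v$ is a test vertex with key $u$, then $t\Rightarrow V_u$.
\item[(r-3)] If $\alpha+w\le K$, then $t\Rightarrow(v,\alpha+w)$. If
$\alpha+w>K$ and $v$ has successors $u,u'$, then
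$t\Rightarrow(u,\alpha+w-K)\vee(u',\alpha+w-K)$.
\end{description}
Let $Q_\varphi$ be the list $Q_R$ for these rules.

A vertex $v$ is {\em full} in $S$ if $V_v\subseteq S$. It is {\em enabled} in
$S$ if both of the following conditions hold.
\begin{itemize}
\item It is the source of $D$ or has a full predecessor.
\item If it is a test vertex, then its key is full.
\end{itemize}
Thus $S$ meets the rules (r-1) and (r-2) for a pallet of $V_v$ if and only if
$v$ is enabled in $S$.

\begin{lemma}\label{le-size}
The number of bins of $Q_\varphi$ satisfies
\[
n\le 8(s+1)\,K^3\,(\nu+\mu)\,2^d\binom{\nu+d-1}{d-1},
\]
and $Q_\varphi$ can be constructed in time polynomial in this bound.
\end{lemma}

\begin{proof}
A track of level $d-r$ is determined by a sequence of $r$ literals whose
variable indices do not decrease. Hence the number of tracks of level at least
one is
\[
\sum_{r=0}^{d-1}2^r\binom{\nu+r-1}{r}\le 2^{d-1}\binom{\nu+d-1}{d-1}.
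\]
Such a track has at most $2\nu+7\mu+1$ vertices outside its children, and at
most $6\nu$ vertices in children of level zero. These are at most
$8(\nu+\mu)$ vertices. Every vertex has $K$ pallets. Since $K\ge2$, every
pallet accounts for at most $K^2+K+2\le2K^2$ sequences of $s+1$ bins. The
construction follows the definition directly.
\end{proof}

\subsection{Satisfiable formulas}

\begin{lemma}\label{le-yes}
If $\varphi$ is satisfiable, then $\opt_s(Q_\varphi)\le w+1$.
\end{lemma}

\begin{proof}
We build an order of width at most $w$ block by block. Let $F$ be the set of
vertices whose blocks have been listed, and suppose that no listed pallet is
pending. An {\em ear} is a path $(v_1,\ldots,v_r)$ outside $F$ with two
properties.
\begin{enumerate}[(1)]
\item Each $v_i$ is enabled once the vertices of
$F\cup\{v_1,\ldots,v_{i-1}\}$ are full.
\item The vertex $v_r$ is the sink of $D$ or has a successor in $F$.
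\end{enumerate}
We append the blocks of an ear in the order of the path, each block by
increasing $\alpha$. By (1), the rules (r-1) and (r-2) for a pallet are met
when it is appended. Its rule (r-3) is met by the pallet $w$ positions later.
The exceptions are the last $w$ pallets of the ear, for which by (2) this rule
is met already or does not exist. So only the $w$ most recent pallets can be
pending, and after the ear none is pending. It remains to cover $D$ by
successive ears.

Fix a satisfying assignment. The {\em main path} of a track of level zero is
the track itself. The main path of any other track runs from its source to its
sink. In each $B_h$ it follows the main path of the child for the true literal,
and in each $C_r$ it passes a test vertex with a true label. Call a track {\em
leading} if it is $D$ or a child for a false literal. The main paths of the
leading tracks are pairwise disjoint. The main path of any track is a subpath
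of the main path of the smallest leading track that contains it.

We take the main paths of the leading tracks in order of non-increasing level,
and we claim that each is an ear. Let $Y\ne D$ be a leading track. The main
path of its parent has been listed earlier. That path contains the predecessor
of the source of $Y$ and the successor of the sink of $Y$. So for $Y$, as for
$D$, only the keys remain to be checked.

Let $y$ be a test vertex on the current path. It lies in a part $C_r$ of some
track $X$, and its label $\lambda$ is true. By definition, $X[\lambda]$ is the
child for $\lambda$ of a track $Z$ that contains $X$, possibly $Z=X$. Moreover
$y$ lies in a later part of $Z$ than this child. Hence the key of $y$ lies on
the main path of $Z$, and there is a path from the key to $y$. The smallest
leading track containing $Z$ is either the current one or has a higher level.
In both cases the key is listed before $y$. This proves the claim.

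Now the sources and sinks of all tracks are full, and so are all keys. As long
as some vertex is not full, take a path through it from the source to the sink
of $D$. A maximal subpath of vertices that are not full is an ear. In this way
we list all blocks, and Lemma \ref{le-order} gives the result.
\end{proof}

\subsection{Unsatisfiable formulas}

\begin{lemma}\label{le-no}
If $\varphi$ is unsatisfiable, then $\opt_s(Q_\varphi)\ge (d+1)w+1$.
\end{lemma}

\begin{proof}
By Lemma \ref{le-order} it suffices to exclude an order of width less than
$K$. Assume that there is one. We say {\em at time $\tau$} for ``in the prefix
$S_\tau$''. Let $f(v)$ be the first time at which the vertex $v$ is full. These
times are distinct, because the blocks are disjoint. For a track $X$ of level
at least one, a variable $x_h$ is {\em doubled for $X$} at time $\tau$ if the
sinks of both $X[x_h]$ and $X[\neg x_h]$ are full at that time. A doubled
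variable stays doubled. We start with three observations.

\begin{enumerate}[(1)]
\item {\em A vertex that is full at time $\tau$ is enabled at time $\tau$. It
is the end of a path that starts at the source of $D$ and whose vertices are
all full at time $\tau$.}

Otherwise all $K$ pallets of its block would be pending. The path is obtained
by going back to full predecessors.

\item {\em If the sink of a track $X$ of level at least one is enabled at time
$\tau$, then some variable is doubled for $X$ at time $\tau$.}

The sink of the part $C_\mu$ of $X$ is full. The path that (1) gives for this
vertex contains a test vertex of each part $C_r$ of $X$, and by (1) the keys of
these test vertices are full. So every clause contains a literal $\lambda$ for
which the sink of $X[\lambda]$ is full. Since $\varphi$ is unsatisfiable, two
of these literals are complementary.

\item {\em Suppose that at time $\tau$ a vertex $v$ of a track $X$ is full and
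the sink of $X$ is not enabled. Then at least $w$ pallets are pending at time
$\tau$ in blocks of vertices of $X$ that are reachable from $v$, including $v$
itself.}

Start at the pallet $(v,\alpha)$, where $1\le\alpha\le w$. As long as the
current pallet is not pending, move to a pallet of $S_\tau$ on the right-hand
side of its rule (r-3). Every pallet of $S_\tau$ in the block of the sink of
$X$ is pending. Hence the rule that we need always exists, and we never leave
$X$. Every move goes forward within a block or along an arc, so we stop at a
pending pallet. Since $w$ divides $K$, its second component is congruent to
$\alpha$ modulo $w$. Thus the $w$ starting points give $w$ distinct pallets.
\end{enumerate}

\noindent
{\bf Claim.} {\em Let $X$ be a track of level $j$ and index $i$ with source $a$
and sink $z$. If $j\ge1$, assume that none of $x_1,\ldots,x_{i-1}$ is doubled
for $X$ at time $f(z)$. Then there is a time $\tau$ with $f(a)\le\tau<f(z)$ at
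which at least $(j+1)w$ pallets in the blocks of $X$ are pending.}

\medskip
We use induction on $j$. For $j=0$ the track is a path $(a,v,z)$, and (1) gives
$f(a)<f(v)<f(z)$. So $z$ is not enabled at time $\tau=f(a)$, and (3) applies.

Let $j\ge1$. By (1) and (2), some variable is doubled for $X$ at time $f(z)$.
Let $\tau^*\le f(z)$ be the first time at which some variable is doubled for
$X$. Among the variables doubled at that time, let $x_h$ have the least index.
The assumption of the claim gives $h\ge i$. Hence $X$ has two children $Y$ and
$Y'$ for the literals of $x_h$. They have level $j-1$ and index $h$, and their
sinks are full at time $\tau^*$.

Both children satisfy the assumption of the claim. Indeed, if $j\ge2$, then
$Y[\lambda]=Y'[\lambda]=X[\lambda]$ for all literals $\lambda$ of
$x_1,\ldots,x_{h-1}$, and none of these variables is doubled for $X$ at time
$\tau^*$. By induction we obtain times $\tau$ for $Y$ and $\tau'$ for $Y'$,
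both less than $\tau^*$. By symmetry let $\tau'\le\tau$.

At time $\tau$, at least $jw$ pallets in the blocks of $Y$ are pending. The
source of $Y'$ is full at that time, since it is full at time $\tau'$. No
variable is doubled for $X$, since $\tau<\tau^*$, so $z$ is not enabled by (2).
By (3) there are $w$ pending pallets at vertices of $X$ that are reachable from
the source of $Y'$. None of these vertices lies in $Y$, because $Y$ and $Y'$
are parallel. Altogether at least $(j+1)w$ pallets in the blocks of $X$ are
pending. Finally, the path that (1) gives for the source of $Y'$ contains $a$.
Thus $f(a)\le\tau<\tau^*\le f(z)$, and the claim is proved.

The track $D$ has level $d$ and index one, so the assumption of the claim is
empty for it. We get $(d+1)w=K$ pallets that are pending at the same time, a
contradiction.
\end{proof}

\subsection{Fixed number of stack-up places}

Our two main theorems are stated for algorithms that only have to tell two
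cases apart. They also apply to algorithms that compute a processing, since we
can stop such an algorithm at its time bound and check its output.

\begin{theorem}\label{th-const}
Let $s\ge2$ and $p'\ge p\ge2$ be fixed, and let
$d=\lfloor(p'-1)/(p-1)\rfloor$. It is NP-hard to distinguish lists $Q$ with
$\opt_s(Q)\le p$ from lists with $\opt_s(Q)>p'$. Under ETH this cannot be done
in time $2^{o(n^{1/d})}$. Both statements hold even if every sequence has
exactly $s+1$ bins.
\end{theorem}

\begin{proof}
Take $w=p-1$. By Lemma \ref{le-size}, the list $Q_\varphi$ has
$n\in\bigo((\nu+\mu)^d)$ bins and can be constructed in polynomial time. If
$\varphi$ is satisfiable, then $\opt_s(Q_\varphi)\le p$ by Lemma \ref{le-yes}.
Otherwise $\opt_s(Q_\varphi)\ge(d+1)(p-1)+1>p'$ by Lemma \ref{le-no}. An
algorithm with running time $2^{o(n^{1/d})}$ would thus decide satisfiability
in time $2^{o(\nu+\mu)}$.
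\end{proof}

A processing can be verified in polynomial time, so the case $p'=p$ gives the
following corollary.

\begin{corollary}
{\sc Multi-line stack-up} is NP-complete for all fixed $s\ge2$ and $p\ge2$. In
particular, it is NP-complete for $s=p=2$ and sequences of three bins.
\end{corollary}

Next we let $d$ grow linearly with $\nu$. It is now essential that Lemma
\ref{le-size} contains a binomial coefficient in place of the power
$\nu^{d-1}$.

\begin{theorem}\label{th-log}
Assume ETH. For every $c\ge1$ there is an $\varepsilon>0$ such that, for all
fixed $s\ge2$ and $p\ge2$, no algorithm with running time $\bigo(n^c)$
distinguishes lists $Q$ with $\opt_s(Q)\le p$ from lists with
\[
\opt_s(Q)>p+\varepsilon\,(p-1)\log n .
\]
In particular, no polynomial-time algorithm finds an $s$-processing with
$o(\log n)$ places for all lists with $\opt_s(Q)\le p$.
\end{theorem}

\begin{proof}
Let $0<\gamma\le1$ be a constant to be chosen below. Take $w=p-1$ and
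$d=\lceil\gamma\nu\rceil$. We may assume $\mu\le(2\nu)^3$. We have
\[
\binom{\nu+d-1}{d-1}\le\binom{\nu+d}{d}
\le\Bigl(\frac{e(\nu+d)}{d}\Bigr)^{d}\le\Bigl(\frac{2e}{\gamma}\Bigr)^{d}.
\]
So the bound of Lemma \ref{le-size} is at most $\nu^{\bigo(1)}(4e/\gamma)^d$.
Since $4e<11$, it is at most $(11/\gamma)^d$ for all large $\nu$. Put
$\varepsilon=1/(2\log(11/\gamma))$. Then $d>\varepsilon\log n$ for all large
$\nu$. By Lemmas \ref{le-yes} and \ref{le-no}, we have
$\opt_s(Q_\varphi)\le p$ if $\varphi$ is satisfiable, and
\[
\opt_s(Q_\varphi)\ge p+d(p-1)>p+\varepsilon(p-1)\log n
\]
otherwise.

Let $c'$ be the maximum of $c$ and the exponent of the construction time in
Lemma \ref{le-size}, which is an absolute constant. An algorithm as in the
theorem would decide satisfiability in time
\[
\bigo\bigl((11/\gamma)^{c'd}\bigr)
=\bigo\bigl(2^{c'\gamma\log(11/\gamma)\,\nu}\bigr).
\]
We choose $\gamma$ so small that $c'\gamma\log(11/\gamma)\le\delta$, where
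$\delta$ is the constant of ETH. This gives a contradiction. The choice of
$\gamma$, and hence of $\varepsilon$, does not depend on $s$ or $p$.
\end{proof}

\subsection{Unbounded number of stack-up places}

If $p$ is part of the input, blocks of pallets allow a direct reduction from
monotone circuits. Let $C$ be a circuit of size $L$ with AND and OR gates and
without constants. Let $\omega(C)\ge1$ be the least number of true inputs in a
satisfying assignment. Deciding $\omega(C)\le r$ is W[P]-complete for the
parameter $r$ \cite{ADF95}. For every $\varepsilon>0$ it is NP-hard to
approximate $\omega(C)$ within a factor $2^{\log^{1-\varepsilon}L}$
\cite{DS04}.

\begin{theorem}
For every fixed $s\ge2$, {\sc Multi-line stack-up} is W[P]-hard for the
parameter $p$. For every $0<\varepsilon<1$ it is NP-hard to approximate
$\opt_s(Q)$ within a factor $2^{\log^{1-\varepsilon}n}$.
\end{theorem}

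\begin{proof}
We may assume that all gates of $C$ have two operands and that the output $o$
is a gate. Let $\nu$ be the number of inputs. Each input $x$ gets a block $V_x$
of one pallet, and each gate $g$ gets a block $V_g$ of $\nu+1$ pallets. Let $g$
have the operands $u$ and $u'$. If $g$ is an OR gate, every $t\in V_g$ has the
rules $t\Rightarrow V_u\vee V_{u'}$. If $g$ is an AND gate, every $t\in V_g$
has the rules $t\Rightarrow V_u$ and $t\Rightarrow V_{u'}$. The pallet $t$ of
an input has the rules $t\Rightarrow V_o$. We show that the minimum width is
$\omega(C)$.

Take an optimal assignment. List the blocks of the true inputs, then those of
the true gates, then those of the other inputs, and then those of the other
gates. Both groups of gates are taken in topological order. Only the true
inputs are ever pending.

Conversely, assume that some order has width less than $\omega(C)\le\nu$.
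Whenever a gate is full, one of its $\nu+1$ pallets is not pending, so its
rules are met. By induction along the circuit, every full gate is true under
the assignment that sets exactly the listed inputs to true. Hence at least
$\omega(C)$ inputs are listed before the last pallet of $V_o$. Just before that
pallet they are all pending, a contradiction.

Thus $\opt_s(Q_R)=\omega(C)+1$, and $Q_R$ has $n=L^{\bigo(1)}$ bins. This gives
the first statement. An approximation as in the second statement would
approximate $\omega(C)$ within a factor $2\cdot2^{\log^{1-\varepsilon}n}$,
which is at most $2^{\log^{1-\varepsilon/2}L}$ for large $L$.
\end{proof}

\section{Bounded Stack-up Systems}\label{sec-alg}

In this section we show that the exponent $1/d$ in Theorem \ref{th-const} and
the order $(p-1)\log n$ in Theorem \ref{th-log} cannot be increased. Both
algorithms allow $s$ to be part of the input.

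Let $p\ge2$, $w=p-1$, and $\opt_s(Q)\le p$. Let $\mathcal P$ be the family of
all subsets of $V$ with at most $w$ elements. It has at most $M=(m+1)^w$
members. For the analysis we fix an order $(t_1,\ldots,t_m)$ of width at most
$w$ with prefixes $S_i$, and we put $S_i=V$ for $i>m$. A set $T$ {\em
dominates} $i$ if
\[
S_i\subseteq T\quad\text{and}\quad\partial T\subseteq\partial S_i .
\]

\begin{lemma}\label{le-dom}
Let $T$ dominate $i$.
\begin{enumerate}[(a)]
\item There is a pallet $t$ such that $T\cup\{t\}$ dominates $i+1$.
\item If $\partial T'\subseteq\partial S_i$, then $T\cup T'$ dominates $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) follows from (\ref{eq-union}). In (a), any pallet will do if $i\ge m$,
since then $T=V$. Otherwise let $U=T\cup\{t_{i+1}\}$, which contains $S_{i+1}$.
Let $u\in\partial U$. If $u\in T$, then $u\in\partial T\subseteq S_i$ by
(\ref{eq-mono}). So $u\in S_{i+1}$ in any case, and (\ref{eq-mono}) gives
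$u\in\partial S_{i+1}$.
\end{proof}

\subsection{Fixed number of additional places}

\begin{theorem}\label{th-subexp}
Let $p\ge2$ and $d\ge1$ be fixed. Given $s$ and a list $Q$ with
$\opt_s(Q)\le p$, an $s$-processing with at most $d(p-1)+1$ places can be found
in time $2^{\bigo(m^{1/d}\log m)}\cdot n^{\bigo(1)}$.
\end{theorem}

\begin{proof}
Let $\ell=\lceil m^{1/d}\rceil$. For a set $S$ with $|\partial S|\le w$ we
define families of supersets of $S$.
\begin{itemize}
\item $\Step_1(S)$ consists of all sets $S\cup\{t\}$, $t\in V$, in which at
most $w$ pallets are pending.
\item $\Walk_j(S)$ consists of the last sets of all sequences
$S=T_0,T_1,\ldots,T_\ell$ with $T_r\in\Step_j(T_{r-1})$ for $1\le r\le\ell$.
\item $\Step_{j+1}(S)$ contains, for each $P\in\mathcal P$, the union $U_P$ of
all $T\in\Walk_j(S)$ with $\partial T\subseteq P$, provided that there is such
a set $T$.
\end{itemize}
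By (\ref{eq-union}) we have $\partial U_P\subseteq P$. So at most $w$ pallets
are pending in each member of these families.

A {\em route} from $S$ to $T$ is an increasing chain of sets from $S$ to $T$
that adds at most one pallet per step. Its width is the largest number of
pending pallets in one of its sets. We claim that every member of $\Step_j(S)$
or $\Walk_j(S)$ has a route from $S$ of width at most $jw$. This is clear for
$\Step_1$, and it passes from $\Step_j$ to $\Walk_j$ by concatenation. Let
$U_P=T^1\cup\cdots\cup T^r$ be a member of $\Step_{j+1}(S)$. For $h=1,\ldots,r$
we follow the route from $S$ to $T^h$, adding $E=T^1\cup\cdots\cup T^{h-1}$ to
each of its sets. These chains fit together to a route from $S$ to $U_P$. By
(\ref{eq-union}) we have $\partial E\subseteq P$, and the width is at most
$jw+w$.

Next let $S$ dominate $i$. We claim that some member of $\Step_j(S)$ dominates
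$i+\ell^{j-1}$, and that some member of $\Walk_j(S)$ dominates $i+\ell^j$. For
$\Step_1$ this is Lemma \ref{le-dom}(a). The statement for $\Walk_j$ follows by
applying the one for $\Step_j$ exactly $\ell$ times. The statement for
$\Step_{j+1}$ then follows from Lemma \ref{le-dom}(b) with
$P=\partial S_{i+\ell^j}$.

The empty set dominates $0$, and $\ell^d\ge m$. Hence $V\in\Walk_d(\emptyset)$.
Its route gives an order of width at most $dw$, to which we apply Lemma
\ref{le-order}.

We compute the families recursively and store with every set a route without
repeated sets. Each family $\Step_j(S)$ has at most $M$ members. So a call of
$\Walk_j$ produces at most $M^\ell$ sets and makes at most $M^\ell$ calls of
$\Step_j$. A call of $\Step_{j+1}$ makes one call of $\Walk_j$ and needs
further time $M^{\ell+1}n^{\bigo(1)}$. The total time is
$M^{\bigo(d\ell)}n^{\bigo(1)}$.
\end{proof}

For $d=\lfloor(p'-1)/(p-1)\rfloor$ we have $d(p-1)+1\le p'$. So the two cases
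of Theorem \ref{th-const} can be distinguished in time
$2^{\bigo(n^{1/d}\log n)}$.

\subsection{Logarithmic number of places}

For $d=\lceil\log m\rceil$ the preceding algorithm has a quasi-polynomial time
bound. To reach polynomial time we keep only one set for each $P\in\mathcal P$,
and we construct the order afterwards.

\begin{theorem}\label{th-poly}
Given $s$, $p\ge2$, and a list $Q$ with $\opt_s(Q)\le p$, an $s$-processing
with at most $(p-1)\lfloor\log m\rfloor+1$ places can be found in time
$(m+1)^{\bigo(p)}\cdot n^{\bigo(1)}$.
\end{theorem}

\begin{proof}
We maintain a set $A(P)$ for every $P\in\mathcal P$, which is initially empty.
We also maintain a family $\mathcal F$, which initially consists of the empty
set and all singletons. The following step is repeated as long as possible.
\begin{quote}
Choose $P,P'\in\mathcal P$ and $t\in V$ such that $T=A(P)\cup\{t\}$ satisfies
$\partial T\subseteq P'$ and $T\not\subseteq A(P')$. Add $T$ and then
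$A(P')\cup T$ to $\mathcal F$, and replace $A(P')$ by $A(P')\cup T$.
\end{quote}
There are at most $mM$ steps. By (\ref{eq-union}) we always have
$\partial A(P)\subseteq P$, so $|\partial F|\le w$ for all $F\in\mathcal F$.
Every $F\in\mathcal F$ with $|F|\ge2$ enters $\mathcal F$ as the union of two
earlier members, which we store as its {\em parts}.

At the end, $A(\partial S_i)$ dominates $i$ for all $i\le m$. This is clear for
$i=0$. If it holds for $i$, then by Lemma \ref{le-dom}(a) some set
$T=A(\partial S_i)\cup\{t\}$ dominates $i+1$. As no further step is possible,
we have $S_{i+1}\subseteq T\subseteq A(\partial S_{i+1})$, and the statement
holds for $i+1$. The case $i=m$ gives $V=A(\emptyset)\in\mathcal F$.

\medskip
\noindent
{\bf Claim.} {\em Let $F\in\mathcal F$, $S\subseteq V$, and
$r=|F\setminus S|\ge1$. Then $F\setminus S$ has an order $(u_1,\ldots,u_r)$
such that every set $S'=S\cup\{u_1,\ldots,u_i\}$ with $0\le i<r$ satisfies
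$|\partial S'\setminus S|\le w\lfloor\log r\rfloor$.}

\medskip
We use induction on $r$. For $r=1$ we only have $S'=S$. Let $r\ge2$. Starting
at $F$, we move to a part with more than $r/2$ pallets outside $S$ as long as
there is one. We stop at a set $F'\subseteq F$ with $|F'\setminus S|>r/2\ge1$.
So $F'$ has parts $F_1$ and $F_2$, and each of them has at most $r/2$ pallets
outside $S$. We concatenate the orders for the three pairs
\[
(F_1,\ S),\qquad(F_2,\ S\cup F_1),\qquad(F,\ S\cup F'),
\]
omitting pairs that contribute no pallet. Each pair contributes at most $r/2$
pallets. Its second entry has the form $S\cup E$ with
$E\in\{\emptyset,F_1,F'\}\subseteq\mathcal F$. For a set $S'$ that occurs in
the order for this pair, (\ref{eq-mono}) gives
$\partial S'\cap E\subseteq\partial E$. Hence
\[
|\partial S'\setminus S|\le|\partial S'\setminus(S\cup E)|+|\partial E|
\le w(\lfloor\log r\rfloor-1)+w,
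\]
which proves the claim.

For $F=V$ and $S=\emptyset$ we obtain an order of width at most
$w\lfloor\log m\rfloor$, to which we apply Lemma \ref{le-order}. A call with
$r\ge2$ divides its pallets among at least two calls, so there are fewer than
$2m$ calls. Each of them makes at most $|\mathcal F|\le 2mM+m+1$ moves.
\end{proof}

\begin{remark}
Two further cases can be solved exactly in polynomial time.

For $p=1$, start with $S=\emptyset$ and add pallets one at a time while keeping
$\partial S=\emptyset$. If an order of width zero exists, then by
(\ref{eq-union}) its first pallet outside $S$ can always be added. Together
with \cite{GRW16} this shows that, unless P${}={}$NP, the problem with fixed
$s$ and $p$ is polynomial exactly if $s=1$ or $p=1$.

For fixed $k$ and $s$, a state of a processing is determined by the first $s$
remaining bins of each sequence. So there are at most $(n+1)^{ks}$ states, and
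the processing graph method of \cite{GRW16} carries over.
\end{remark}

\section{Conclusions and Outlook}

Unless P${}={}$NP, the polynomial-time solvability of the FIFO stack-up problem
for a fixed number $p\ge2$ of places is lost as soon as a second bin of each
conveyor is accessible. For fixed $s\ge2$ and $p'\ge p\ge2$, we have determined
under ETH the time needed to use at most $p'$ places when $p$ suffice, up to a
logarithmic factor in the exponent. Under the same assumptions, the number of
places that can be guaranteed in polynomial time is $\Theta(\log n)$.

Two gaps remain. The first is the factor $\log n$ between the exponents in
Theorems \ref{th-const} and \ref{th-subexp}. For $d=1$ it disappears, since
dynamic programming over the subsets of $V$ finds an order of minimum width in
time $2^m n^{\bigo(1)}$. We do not know whether it can be removed for $d\ge2$.
The second is that the constant $\varepsilon$ in Theorem \ref{th-log} depends
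on the degree of the polynomial. Is there, for every $\varepsilon>0$, a
polynomial-time algorithm that uses at most $\varepsilon\log n+\bigo(1)$ places
whenever two places suffice?

\end{document}
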